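# Soft fields and the stability of survey propagation in random $k$-satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributional one-step replica symmetry breaking (1RSB) equations of random $k$-satisfiability at Parisi parameter $m\le 0$, and ask when they have a solution with frozen variables. At $m=0$ the frozen part obeys the survey propagation (SP) equations, and it is usually taken for granted that a non-trivial SP fixed point can be completed by soft fields. We prove that: (i) for all $k\ge3$ this is impossible if the fixed point is unstable to bug proliferation, and a similar obstruction holds for $m<0$; (ii) for large $k$ and clause density $\alpha\le 2^{k+1}\log k/k$, every stable one can be completed; (iii) for large $k$ and $\alpha=2^k(\log k+\log\log k+\gamma)/k$, frozen solutions with $m=0$ appear at $\gamma=1/2$, instead of the predicted $1-\log2$. For fixed $m<0$ they appear between $\gamma=0$ and $\gamma=2^{m-1}$, and the lower bound is uniform in $m$. The main tool is a reversal symmetry of chains of implications.

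## I. Introduction

A random $k$-SAT formula is a conjunction of $\alpha N$ independent clauses on $N$ Boolean variables, each clause being the disjunction of $k$ random literals. The cavity method predicts that, in a range of $\alpha$ below the satisfiability threshold, the solutions form exponentially many clusters. It describes them by the 1RSB equations, in which a cluster is weighted by the $m$-th power of its size.

These equations come in two versions. Survey propagation [2,3] retains only the *hard* fields, which say whether a variable is frozen in a cluster. The entropic version [1,4] also retains the *soft* fields, which give the marginals of the other variables and hence the size of the cluster. Both have rigorous counterparts at densities of order $2^k$. For large $k$, SP gives the satisfiability threshold [5], and the entropic equations give the number of solutions of regular NAE-SAT [6]. The reconstruction threshold, which corresponds to $m=1$, was recently determined for large $k$ in [7].

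Montanari, Ricci-Tersenghi and Semerjian [1] noted that at $m=0$ the hard fields decouple from the soft ones and obey SP. They therefore identified the density at which a solution with $m=0$ appears with the SP threshold. They also found numerically that the threshold goes down when $m$ is lowered, and they left the limit $m\to-\infty$ open.

This identification assumes that the remaining equation, the one for the soft fields, can be solved. Can it? To our knowledge the question has not been examined. The answer is governed by *bug proliferation* [3,8], a criterion introduced to test a given solution against further symmetry breaking. More precisely:

(i) For every $k\ge3$, an unstable SP fixed point is not the hard part of any solution of the 1RSB equations. For large $k$ and $\alpha\le2^{k+1}\log k/k$ this is the only obstruction.

(ii) For large $k$, the threshold for frozen solutions at $m=0$ is strictly above the value given in [1].

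(iii) For large $k$, lowering $m$ from $0$ all the way to $-\infty$ lowers this threshold by at most $(\frac12+o(1))2^k/k$.

All our results concern the equations themselves, not finite formulae.

Section II gives the definitions and Section III the results. Section IV proves that stability is necessary, and Section V treats large $k$. We conclude in Section VI. Two appendices contain a concentration estimate and the construction of solutions.

Several heuristic and numerical works point towards these results. The closest is [8, Sec. IV], which relates bug proliferation to the appearance of non-integer fields at vanishing temperature. Percolation of constraints among unfrozen variables was studied in [9], and a divergence of the zero-temperature iteration was reported for vertex cover in [10]. For 3-SAT at $\alpha=4.0$, Zhou [11] observed a discontinuity at $m=0$ and attributed it to the instability. At large $k$ the soft fields resemble those of a random 2-SAT formula, whose cavity equation is analysed below its threshold in [12].

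## II. The 1RSB equations and their hard fields

### A. Some definitions

Throughout, $k\ge3$, $m\le0$ and $d=\alpha k/2$. We use the form of the equations given in [1, App. A].

They are defined on a random tree. A variable $v$ has two sets $\partial_+v$, $\partial_-v$ of child clauses, with independent Poisson($d$) sizes. In these it has, respectively, the same and the opposite sign as in its parent clause. A clause $a$ has a set $\partial a$ of $k-1$ child variables.

A variable sends to its parent a probability measure $P_v$ on $[0,1]$. This is the law, over clusters, of the probability $\psi$ that it satisfies the parent. A clause sends the law $Q_a$ of
$$\varphi_a=1-\prod_{j\in\partial a}(1-\psi_j),\qquad \psi_j\sim P_j. \tag{1}$$
With $A_\pm=\prod_{a\in\partial_\pm v}\varphi_a$, the second equation is
$$P_v(\cdot)=\frac1{Z_v}\Big\langle (A_++A_-)^m\ \mathbb I\Big(\frac{A_-}{A_++A_-}\in\cdot\Big)\Big\rangle. \tag{2}$$
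Brackets denote the average over independent fields, given the messages. The symbols $\mathbb E,\mathbb P$ refer to the tree and the messages. As in [1], contradictory terms are discarded: **we set $0^m=0$, also for $m=0$.**

A *solution* is a law of $P$ such that, when the inputs of (1) are i.i.d. with this law, $0<Z_v<\infty$ almost surely and $P_v$ has the same law. It is invariant under $\psi\mapsto1-\psi$. By Kolmogorov's theorem we may attach messages to the whole infinite tree, so that (1) and (2) hold everywhere and the subtrees of each generation are i.i.d. [13].

We use two standard facts about Poisson families.

- *Mecke's formula:* the mean of a sum over $a\in\partial_-v$ equals $d$ times the mean of the summand for an additional independent clause.
- *Concentration:* if $d\,\mathbb E\min(1,\xi^2)\to0$, a sum of Poisson($d$) copies of $\xi$, minus a suitable constant, tends to $0$ in probability. This follows by truncation and Chebyshev's inequality.

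### B. Hard fields

Let $x^-,x^0,x^+$ be the weights that $P$ gives to $\{0\}$, $(0,1)$, $\{1\}$. Put $w=1-x^+$ and $\bar x=\mathbb Ex^\pm$. A solution is *frozen* if $\bar x>0$.

Let $R$ be the measure $\psi^mP(\mathrm d\psi)$ restricted to $(0,1)$, and let $r$ be its mass. Let $r'$ be the mass of $(1-\psi)^mP(\mathrm d\psi)$ on $(0,1)$. For a clause put
$$y_a=\prod_{j\in\partial a}x_j^-,\qquad G_a=\langle\varphi_a^m\rangle,\qquad X_{aj}=\prod_{i\in\partial a\setminus j}x_i^-,\qquad W_{aj}=\prod_{i\in\partial a\setminus j}w_i .$$
Thus $y_a$ is the probability that $a$ sends a *warning*, meaning $\varphi_a=0$. Let $\pi_\pm$ and $G_\pm$ be the products of $1-y_a$ and of $G_a$ over $\partial_\pm v$. Equation (2) gives
$$Zx^+=G_-(1-\pi_+),\qquad Zx^-=G_+(1-\pi_-),\qquad Zr=\pi_+G_-,\qquad Zr'=\pi_-G_+. \tag{3}$$
Since $m\le0$ and $\varphi_a\ge\psi_j$, we also have
$$1-y_a\le G_a\le1-y_a+\sum_{j\in\partial a}r_jW_{aj},\qquad x^0\le\min(r,r'). \tag{4}$$

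In a frozen solution $y<1$ almost surely, since otherwise $Z=0$ with positive probability. Also $G<\infty$, because $Z\ge G_-(1-\pi_+)$ and the event $\pi_+<1$ has positive probability and is independent of $G_-$. Hence $0<r<\infty$.

At $m=0$ we have $G=1-y$, $r=r'=x^0$ and $Z=\pi_++\pi_--\pi_+\pi_-$. Then (3) is a closed recursion on $(x^+,x^-)$. An *SP fixed point* is a law invariant under this recursion, with $Z>0$ almost surely. It is *non-trivial* if $\bar x>0$. A *completion* of it is a solution at $m=0$ whose hard weights have this law.

### C. Bug proliferation

With probability $r'_vy_a/(1-y_a)$, the variable $v$ is frozen by the single warning of $a\in\partial_-v$. Removing that warning unfreezes $v$. This in turn removes a warning of the parent clause, if its other children are frozen to violate it. The propagation of such "bugs" is described by
$$D_n(v)=r'_v\sum_{a\in\partial_-v}\frac{D_{n-1}(a)}{1-y_a},\qquad D_n(a)=\sum_{j\in\partial a}X_{aj}D_n(j). \tag{5}$$
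We start from $D_0(a)=y_a(1-y_a)$, the probability that a warning disappears when it is resampled.

At $m=0$, one step from clauses to clauses is the linear map
$$Lh(a)=\sum_{j\in\partial a}X_{aj}\,x_j^0\sum_{b\in\partial_-j}\frac{h(b)}{1-y_b}. \tag{6}$$
Its coefficients are the matrix elements in [3, Eq. (32)]. Put $\mu_n=\mathbb E\,L^n1$. An SP fixed point is *unstable* if $\mu_n$ grows exponentially, that is, if $\liminf_n\mu_n^{1/n}>1$. Otherwise we call it *stable*.

## III. Frozen solutions at $m\le0$

### A. Stability is necessary

**Theorem 1.** *Let $k\ge3$, $\alpha>0$ and $m\le0$. Every frozen solution satisfies*
$$\sup_n\ \mathbb E\,\frac{D_n(v)}{1+r_v}<\infty. \tag{7}$$
*If $m=0$, then moreover $\sup_n\mu_n<\infty$. In particular, an unstable SP fixed point has no completion.*

The mechanism is as follows. A clause with $k-2$ literals frozen to false is an implication between its two other variables, and bugs travel along chains of such implications. A very large soft field travels along the same chains, and is shifted on the way. Reading a chain backwards reverses the shift, so at $m=0$ at least half of the chains do not decrease the field. A negative $m$ favours these chains. If chains proliferate, the tail of the soft fields cannot decay.

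### B. The converse and the thresholds at large $k$

**Theorem 2.** *There is $k_0$ such that, for $k\ge k_0$ and $\alpha\le2^{k+1}\log k/k$, a non-trivial SP fixed point has a completion if and only if it is stable.*

Write
$$\alpha_k(\gamma)=\frac{2^k}{k}\,(\log k+\log\log k+\gamma). \tag{8}$$

**Theorem 3.** *Fix $\gamma$. The following hold for $k\ge k_0$, where $k_0$ depends only on $\gamma$, and in (iii) also on $m$.*

*(i) If $\gamma<0$ and $\alpha\le\alpha_k(\gamma)$, there is no frozen solution for any $m\le0$.*

*(ii) If $\gamma<1/2$ and $\alpha\le\alpha_k(\gamma)$, there is no frozen solution at $m=0$.*

*(iii) If $m\le0$, $\gamma>2^{m-1}$ and $\alpha_k(\gamma)\le\alpha\le2^k$, there is a frozen solution.*

*(iv) If $\gamma>1-\log2$ and $\alpha_k(\gamma)\le\alpha\le2^k$, there is a non-trivial SP fixed point.*

So for $1-\log2<\gamma<1/2$ non-trivial SP fixed points exist, and none can be completed. In [1] the value $1-\log2$ comes from minimizing $\gamma=\delta-\log(2\delta)$, where $\delta/(k\log k)$ is the fraction of unfrozen variables. The minimum is at $\delta=1$. The branching ratio of implications is $2\delta$, however, so only $\delta\le1/2$ is admissible.

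### C. The cases $k=3$ and $k=4$

According to the numerical results of [8], the SP fixed point is unstable for $3.925<\alpha<4.153$ when $k=3$, and for $8.295<\alpha<9.086$ when $k=4$. If these values are right, Theorem 1 shows that it has no completion in these intervals.

This agrees with two observations in [1]. For $k=3$, no consistent solution was found at small $m$ below $\alpha\approx4.15$. The simulations also produced values of $\psi$ too small to be stored, which were discarded. Such a cutoff may create a numerical fixed point where the exact equations have none.

## IV. Chains of implications

In this section we fix a frozen solution and prove Theorem 1.

### A. A reversal symmetry

A *chain* is a path $v_1,a_1,v_2,\dots,v_n,a_n$ descending from the root $v_1$, with $a_i\in\partial_-v_i$. Its *environment* consists of the other children of $v_1,\dots,v_n$ and of $a_1,\dots,a_{n-1}$.

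Let $A^i_\pm,G^i_\pm,\pi^i_\pm$ be the products over the environment clauses of $v_i$. Let $\chi^i$ and $X^i$ be the products of $1-\psi$ and of $x^-$ over the $k-2$ environment variables of $a_i$.

By Mecke's formula, the mean of a sum over chains is $d^n(k-1)^{n-1}$ times the mean for a single chain. The environment of that chain is made of independent Poisson families and i.i.d. messages, and is independent of the subtree of $a_n$.

Let $s_i=1$ if $v_i$ satisfies its parent clause, and $s_i=0$ otherwise. Without $a_n$, the chain has partition function
$$z=\sum_{s\in\{0,1\}^n}\ \prod_{i\le n}\big(s_iA^i_-+(1-s_i)A^i_+\big)\prod_{i<n}\big(1-\chi^is_i(1-s_{i+1})\big). \tag{9}$$
Let $z_{\rm t}$, $z_{\rm b}$, $z_{\rm tb}$ be the same sum restricted to $s_1=1$, to $s_n=0$, and to both. Put
$$\mathcal Z=\langle z^m+z_{\rm t}^m+z_{\rm b}^m+z_{\rm tb}^m\rangle .$$

The *reversal* reads the environment backwards and exchanges $+$ with $-$. It preserves the law of the environment. The substitution $s_i\mapsto1-s_{n+1-i}$ shows that it fixes $z$ and $z_{\rm tb}$ and exchanges $z_{\rm t}$ with $z_{\rm b}$. It therefore fixes $\mathcal Z$.

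Restoring $a_n$, with field $\varphi$, replaces $z$ and $z_{\rm t}$ by
$$\tilde z=z_{\rm b}+\varphi(z-z_{\rm b}),\qquad \tilde z_{\rm t}=z_{\rm tb}+\varphi(z_{\rm t}-z_{\rm tb}).$$
Here $\tilde z$ is the product of the factors $A_++A_-$ at $v_1,\dots,v_n$, and $\tilde z_{\rm t}/\tilde z$ is the field at the root. Iterating (2) gives
$$\prod_iZ_{v_i}=\langle\tilde z^m\rangle,\qquad (x^+_{v_1}+r_{v_1})\prod_iZ_{v_i}=\langle\tilde z_{\rm t}^m\rangle .$$
If $\varphi=0$ then $\tilde z=z_{\rm b}$. If $\varphi>0$ then $\varphi z\le\tilde z\le z$, so $z^m\le\tilde z^m\le\varphi^mz^m$. The same holds for $\tilde z_{\rm t}$. Hence
$$y_{a_n}(1-y_{a_n})\,\mathcal Z\ \le\ (1+x^+_{v_1}+r_{v_1})\prod_iZ_{v_i}\ \le\ (1+G_{a_n})\,\mathcal Z. \tag{10}$$
As $\mathcal Z$ is independent of $a_n$, this shows that $0<\mathcal Z<\infty$ almost surely. Define
$$\beta_n=[d(k-1)]^n\ \mathbb E\Big[\frac1{\mathcal Z}\prod_{i<n}X^i\prod_{i\le n}\pi_+^iG_-^i\Big]. \tag{11}$$

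By (3) and (5), a chain contributes to $D_n(v_1)$ the term
$$y_{a_n}(1-y_{a_n})\prod_{i<n}X^i\prod_{i\le n}\frac{\pi_-^iG_+^i}{Z_{v_i}} .$$
The first inequality in (10) and the reversal give $\mathbb E[D_n/(1+r)]\le2\beta_n/(k-1)$. To prove (7) it remains to bound $\beta_n$.

### B. The tail of the soft fields

For $0<\eta<1$ put
$$F(\eta)=\mathbb E\,\frac{R((0,\eta))}{1+r}.$$
By dominated convergence, $F(\eta)\to0$ as $\eta\to0$. Moreover $F(\eta)>0$. Indeed $Q$ charges $(0,1)$ almost surely, and with positive probability $\partial_+v$ is empty while $\partial_-v$ is as large as we wish.

We now sample $\psi_v$ from $R_v/r_v$, going down the tree. Since $(A_++A_-)^m\psi^m=A_-^m$, it suffices to draw the $\varphi_a$ independently, as follows:

- for $a\in\partial_+v$, from $Q_a$ conditioned on $\varphi>0$;
- for $a\in\partial_-v$, from $\varphi^mQ_a/G_a$.

The second law is a mixture. For each $j\in\partial a$ it contains $R_j/r_j$ with weight $X_{aj}r_j/G_a$, which corresponds to $\psi_j$ soft and all other $\psi_i=0$. When this component is chosen we say that $j$ is *linked* to $v$, and we sample $\varphi_a=\psi_j$ by the same rule. After $n$ generations we draw $\psi$ directly.

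Consider a chain extended by a child $v_{n+1}$ of $a_n$. Put $X^n=X_{a_nv_{n+1}}$ and $\Pi_\pm=\prod_{i\le n}A^i_\pm$. Call it *good* if each $v_{i+1}$ is linked to $v_i$ and
$$\Pi_-\le\Pi_+,\qquad \psi_{v_{n+1}}<\eta,\qquad X^n\le\tfrac12 .$$
Along links, $\psi_{v_i}\le\psi_{v_{i+1}}A^i_-/A^i_+$. A good chain therefore forces $\psi_{v_1}<\eta$. If $K$ is the number of good chains, it follows that
$$F(\eta)\ \ge\ \mathbb E\Big[\frac{r_{v_1}}{1+r_{v_1}}K\Big]-\mathbb E[K(K-1)], \tag{12}$$
where $\mathbb E$ now includes the sampling.

*First moment.* By (3), $r_{v_i}=\pi^i_+G^i_-G_{a_i}/Z_{v_i}$. So, given the messages, $r_{v_1}$ times the probability that a given chain is good equals
$$\frac{\prod_{i\le n}X^i}{\prod_{i\le n}Z_{v_i}}\ \big\langle\Pi_-^m\,\mathbb I(\Pi_-\le\Pi_+)\big\rangle\ R_{v_{n+1}}((0,\eta))\ \mathbb I(X^n\le\tfrac12).$$
Let $\Sigma$ be the sum of $r$ over the other $k-2$ children of $a_n$. By (10) and (4),
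$$(1+r_{v_1})\prod_iZ_{v_i}\le\mathcal Z\,(2+\Sigma)(1+r_{v_{n+1}}).$$
With this bound the expectation factorizes. The variable $v_{n+1}$ contributes $F(\eta)$. The other children of $a_n$ contribute
$$c=\mathbb E\big[X^n\,\mathbb I(X^n\le\tfrac12)/(2+\Sigma)\big],$$
which does not depend on $n$. It is positive: with positive probability both $x^+$ and $x^-$ are positive, and then one of them is at most $1/2$.

For the environment we use the reversal, which exchanges $\Pi_+$ and $\Pi_-$. Because $m\le0$,
$$\big\langle\Pi_-^m\,\mathbb I(\Pi_-\le\Pi_+)\big\rangle+\big\langle\Pi_+^m\,\mathbb I(\Pi_+\le\Pi_-)\big\rangle\ \ge\ \big\langle\Pi_-^m\,\mathbb I(\Pi_+>0)\big\rangle=\prod_{i\le n}\pi^i_+G^i_- .$$
The two terms on the left make equal contributions. So the first term of (12) is at least $\frac c2\beta_nF(\eta)$.

*Second moment.* A clause links at most one child, so two distinct good chains end in distinct clauses. The choices made in these clauses are independent.

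If $X_{aj}\le1/2$, then $G_a\ge1-X_{aj}+X_{aj}r_j\ge X_{aj}(1+r_j)$. The probability that $a$ links $j$ and that $\psi_j<\eta$ is then at most $R_j((0,\eta))/(1+r_j)$. The messages in generation $n$ are i.i.d., so
$$\mathbb E[K(K-1)]\le C_nF(\eta)^2,$$
where $C_n<\infty$ is the second moment of the size of that generation.

Divide (12) by $F(\eta)$ and let $\eta\to0$. This gives $\beta_n\le2/c$ for all $n$, and proves (7).

### C. The case $m=0$

Let $\zeta=\langle\mathbb I(z>0)\rangle$. At $m=0$ we have $(1-y_{a_n})\zeta\le\prod_iZ_{v_i}\le\zeta$. Expand $L^n$ over chains. For every function $h\ge0$ of the subtree of a clause,
$$\nu_n\,\mathbb Eh\ \le\ \mathbb E\,L^nh\ \le\ \nu_n\,\mathbb E\frac h{1-y}, \tag{13}$$
where
$$\nu_n=\bar x^{k-2}[d(k-1)]^n\ \mathbb E\Big[\frac1\zeta\prod_{i<n}X^i\prod_{i\le n}\pi_+^i\pi_-^i\Big].$$
The ratio in brackets is at most $1$. These quantities involve only hard weights, so (13) holds for every SP fixed point.

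When there is a completion, $\mathcal Z\le4\zeta$ gives $\nu_n\le4\beta_n\le8/c$. To bound $\mu_n$ it remains to show that $u=(1-y)^{-1}$ has finite mean.

For $T\ge1$ let $M_T(s)=\mathbb E\min(u,T)^s$. For each child $j$ of a clause, $1-y\ge1-x_j^-\ge\pi_{-,j}$. Using two children and the Poisson formula,
$$M_T(2s)\le\big(\mathbb E\min(\pi_-^{-1},T)^s\big)^2\le e^{2d(M_T(s)-1)}.$$
Choose $t\ge1$ with $e^d\,\mathbb P(u>t)^{1/2}\le1/4$, and $s>0$ with $t^s\le5/4$. If $M_T(s)\le2$, the Cauchy–Schwarz inequality gives $M_T(s)\le3/2$. Now $M_T(s)$ is continuous in $T$ and $M_1(s)=1$, so $\mathbb Eu^s\le3/2$. Doubling $s$ repeatedly shows that all moments of $u$ are finite. This completes the proof of Theorem 1. ∎

## V. Large $k$ results

Put
$$\lambda_0=\frac{\alpha k}{2^k},\qquad\lambda=d\,\mathbb Ey=\lambda_0(1-\mathbb Ex^0)^{k-1},\qquad B=k\lambda e^{-\lambda}. \tag{14}$$
In this section $\lambda_0\le2\log k$. We consider either a frozen solution with any $m\le0$, or a non-trivial SP fixed point. Limits are taken as $k\to\infty$, uniformly over all of these.

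The probability $q=\mathbb P(x^->0)=\mathbb P(\pi_-<1)$ satisfies $0<q\le dq^{k-1}$. Hence $q\ge1/3$ for large $k$.

### A. The stability condition

The expansions of [1] take the hard weights to be nearly deterministic. To exclude all frozen solutions we need a proof of concentration. It is given in Appendix A.

**Lemma 1.** $d\,\mathbb Ey^2\to0$.

It follows that, in probability,
$$\Lambda:=\sum_{a\in\partial_-v}\frac{y_a}{1-y_a}=\lambda+o(1),\qquad-\log\pi_\pm=\lambda+o(1). \tag{15}$$

**Lemma 2.** *If $\mathbb E[D_n/(1+r)]$ does not grow exponentially in $n$, then $\lambda\ge\log k$ and $B\le1+o(1)$.*

*Proof.* Fix $\epsilon>0$ and suppose that $k\lambda/(e^\lambda-1)\ge1+\epsilon$. It suffices to deduce exponential growth when $k$ is large.

Put $U_n=D_n/x^-$ at variables with $x^->0$. By (3), (5) and $\pi_-^{-1}\le e^\Lambda$,
$$U_{n+1}(v)\ \ge\ \frac{\Lambda}{e^\Lambda-1}\ \min_{a\in\partial_-v:\ y_a>0}\ \sum_{j\in\partial a}U_n(j).$$
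The logarithm of the prefactor is $1$-Lipschitz in $\Lambda$. By (15), the prefactor is at least $(1+\epsilon/2)/k$ with probability $1-o(1)$.

Choose $\kappa>0$ with $\theta=(1-2\kappa)(1+\epsilon/2)>1$, and $0<p\le1/10$ with $p^\kappa\le1/8$. Call a variable *$n$-bad* if $x^->0$ and $U_n<u_0\theta^n$. Since $U_1>0$, we can choose $u_0>0$ so that a variable is $1$-bad with probability at most $p$.

Suppose the same holds for $n$. The probability that some clause in $\partial_-v$ has at least $\kappa k$ $n$-bad children is at most $d\,2^kp^{\kappa k}=o(1)$. If there is no such clause, each sum above is at least $(1-2\kappa)k\,u_0\theta^n$. So $v$ is $(n+1)$-bad with probability $o(1)\le p$.

By induction, for all $n$, with probability at least $q-p\ge1/5$ we have $x^->0$ and $D_n\ge x^-u_0\theta^n$. Since $x^-/(1+r)$ does not depend on $n$, this gives exponential growth. ∎

### B. Absence of frozen solutions

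For a frozen solution, Theorem 1 shows that Lemma 2 applies. Hence
$$\lambda=\log k+\log\lambda-\log B\ \ge\ \log k+\log\log k-\log B,\qquad B\le1+o(1).$$
As $\lambda_0\ge\lambda$, this proves Theorem 3(i).

At $m=0$ we have $x^0\ge\pi_+\pi_-/(\pi_++\pi_-)$, so (15) gives $\mathbb Ex^0\ge(\frac12-o(1))e^{-\lambda}$. By (14),
$$\lambda_0\ \ge\ \lambda+(k-1)\lambda\,\mathbb Ex^0\ \ge\ \log k+\log\log k+\frac B2-\log B-o(1).$$
The function $B/2-\log B$ decreases on $(0,2]$ and equals $1/2$ at $B=1$. This proves Theorem 3(ii). Parts (iii) and (iv) are proved in Appendix B.

### C. Completion of stable fixed points

We prove the remaining half of Theorem 2. Take a stable non-trivial SP fixed point. Here $c,C$ denote positive absolute constants, which may change from line to line.

*Preliminary bounds.* Since $D_0\le1$, Lemma 2 applies. By (15), $x^\pm\to1/2$ and $e^\lambda x^0\to1/2$ in probability. In particular $\mathbb Ew^2\le0.3$. From $x^0\le\pi_-$ we get $\mathbb Ex^0\le e^{-\lambda}=o(1/k)$.

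Let $S_T=\mathbb E\min(\pi_-^{-1},T)$. Separate the cases $y\le1/2$ and $y>1/2$, and use $1-y_a\ge\pi_{-,j}$ in the second. This gives
$$\log S_T\le2\lambda+d\,\mathbb P(X_{aj}>\tfrac12)\,S_T\le2\lambda+4d\,(0.3)^{k-2}S_T .$$
The last coefficient is exponentially small in $k$. By continuity in $T$, starting from $S_1=1$,
$$\mathbb E(1-x^-)^{-1}\le\mathbb E\pi_-^{-1}\le e^{2\lambda+1}\le ek^4. \tag{16}$$

*Distant variables cannot force the root.* Let $f_0(v)=x^0_v$ and
$$g_n(a)=\prod_{j\in\partial a}\big(x_j^-+f_n(j)\big)-y_a,\qquad f_{n+1}(v)=x_v^0\Big[1-\prod_{a\in\partial_-v}\Big(1-\frac{g_n(a)}{1-y_a}\Big)\Big]. \tag{17}$$
Thus $f_n(v)$ is the probability that $v$ is unfrozen but can be forced to violate its parent by fixing the unfrozen variables $n$ generations below.

The recursion is monotone, so $f_n$ and $g_n$ decrease to limits $f$ and $g$, which satisfy (17). Put $\rho=g/(1-y)\le1$ and $\varepsilon=\mathbb Ef$. We claim that $\varepsilon=0$.

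Suppose that $\varepsilon>0$. Since $\varepsilon\le e^{-\lambda}$,
$$d\,\mathbb Eg=d\big[(\bar x+\varepsilon)^{k-1}-\bar x^{k-1}\big]=(2+o(1))\,k\lambda\varepsilon\le3 .$$
From $f(v)\le\pi_-\sum_{a\in\partial_-v}\rho_a$ and Mecke's formula, $\varepsilon\le e^{-\lambda}d\,\mathbb Eg$. Hence $B\ge1/3$.

Write $Lg=g+I-J$, where
$$I(a)=\sum_{j\in\partial a}X_{aj}\Big(x_j^0\sum_{b\in\partial_-j}\rho_b-f(j)\Big),\qquad J(a)=g(a)-\sum_{j\in\partial a}X_{aj}f(j).$$
Both terms are non-negative. We show that $I$ dominates.

The quantity $\sum_b\rho_b-1+\prod_b(1-\rho_b)$ is at least the probability of exactly two successes in independent trials with probabilities $\rho_b$. Also $x^0=\pi_+\pi_-/Z$, and deleting clauses can only increase $Z$. Applying Mecke's formula twice,
$$\mathbb EI\ \ge\ (k-1)\bar x^{k-2}\cdot\tfrac12(d\,\mathbb Eg)^2\cdot\mathbb E\Big[x_v^0\prod_{b\in\partial_-v}(1-\rho_b)\Big].$$
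With probability at least $1/2-o(1)$, three events hold together: $\sum_bg(b)\le6$, all $y_b+g(b)\le1/2$, and $x^0_v\ge e^{-\lambda}/3$. For the second we used $y_b+g(b)\le\prod_{j\in\partial b}w_j$ and $\mathbb Ew^2\le0.3$. On these events the product is at least $e^{-24}$. As $B\ge1/3$,
$$\mathbb EI\ge c\,\lambda\,k^22^{-k}\varepsilon^2 .$$

Next, $J(a)\le\sum_{i<j}f(i)f(j)\prod_{l\ne i,j}w_l$. Let $W'$ and $X'$ be the products of $w$ and of $x^-$ over $k-3$ variables. Then
$$\frac{W'}{1-X'}=W'+\frac{W'X'}{1-X'}\le W'+\frac1{1-x_1^-}\prod_{l\ge2}w_l^2 .$$
By (16), $\mathbb E[J/(1-y)]\le Ck^22^{-k}\varepsilon^2$.

Since $\lambda\to\infty$, the difference $\Delta=\mathbb EI-\mathbb E[J/(1-y)]$ is positive. By (13) and $\rho\le1$,
$$\mathbb EL^{n+1}g\ \ge\ \mathbb EL^ng+\nu_n\Delta\ \ge\ (1+\Delta)\,\mathbb EL^ng .$$
As $g\le1$, this makes $\mu_n$ grow exponentially, a contradiction. Hence $\mathbb Ef_n\to0$.

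*Construction of the soft fields.* Define positive numbers by
$$\eta_0(v)=1,\qquad\eta_{n+1}(v)=\tfrac12\prod_{a\in\partial_-v}\ \min_{j\in\partial a}\eta_n(j).$$
Let $\sigma=(x^+,x^-,(f_n,\eta_n)_{n\ge0})$. Consider the joint laws of $(\sigma,P)$ such that:

- $\sigma$ has the law it has at the root of the tree;
- $P$ has hard weights $x^\pm$, and its law is invariant under $\psi\mapsto1-\psi$;
- $P((0,\eta_n))\le f_n$ for all $n$.

This set is convex. It is non-empty, since we can put all the soft weight at $1/2$. In the topology of Appendix B it is closed, and it is tight because $\mathbb Ef_n\to0$.

It is also preserved by the recursion. Indeed $\psi_v\ge A_-/2$. So if $0<\psi_v<\eta_{n+1}(v)$, some $a\in\partial_-v$ has $\psi_j<\eta_n(j)$ for all its children. Given that $v$ is unfrozen, the $\varphi_a$ are independent and conditioned to be positive. By (17), $P_v((0,\eta_{n+1}(v)))\le f_{n+1}(v)$.

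The recursion is continuous by Lemma 3 below. The Schauder–Tychonoff theorem gives a fixed point, which is a completion. This proves Theorem 2. ∎

## VI. Conclusion

Stability to bug proliferation is usually tested after a 1RSB solution has been found. For frozen solutions with $m\le0$ it is already a condition for their existence. At large $k$ this moves the threshold at $m=0$ to $\gamma=1/2$, and it keeps the threshold at or above $\gamma=0$ however negative $m$ is.

Three questions remain.

(a) We proved that stability is sufficient only for $m=0$ and large $k$. For $k=3$, the construction of Section V C would apply if one could show that (17) tends to zero.

(b) For $m<0$ we located the threshold only within $0\le\gamma\le2^{m-1}$.

(c) We did not study solutions without hard fields. It would be interesting to know whether non-trivial ones exist for $m<0$ and $\gamma<0$.

## Appendix A: Concentration of the hard fields

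We prove Lemma 1. The idea is that $\log(x^-/x^+)$ is a difference of i.i.d. variables, and so cannot avoid the origin unless it is very widely spread.

Put $\eta=(\log k)^{-2}$ and $\ell=\log\log k$. Since $d\,\mathbb Ey^2\le\eta\lambda_0+d\,\mathbb P(y\ge\eta)$, it suffices to show that the last term tends to $0$. Suppose instead that it is at least $\epsilon>0$ along a sequence $k\to\infty$. Constants $c,C$ may depend on $\epsilon$.

*Choice of a scale.* We have $(2\,\mathbb E(x^-)^2)^{k-1}=d\,\mathbb Ey^2/\lambda_0\ge\epsilon\eta^2/\lambda_0$. So $\mathbb E[1-(x^+)^2-(x^-)^2]\le C\ell/k$, and
$$\mathbb P\big(\max(x^+,x^-)\le\tfrac34\big)\le C\ell/k. \tag{A1}$$

When $x^+x^->0$, put $H=\log(x^-/x^+)$. By (3), $H=V_+-V_-$, where the $V_\pm=\log[G_\pm/(1-\pi_\pm)]$ are i.i.d. Let
$$\Gamma(T)=k\,\mathbb P(x^+x^->0,\ |H|\le T).$$
Cut the real line into intervals of length $T$, and let $p_i$ be the probability that $V_+$ lies in the $i$-th. Then $\Gamma(T)\ge k\sum_ip_i^2$, while $\Gamma(MT)\le k\sum_{|i-j|\le\lceil M\rceil}p_ip_j$. Hence
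$$\Gamma(MT)\le5M\,\Gamma(T)\qquad(M\ge1). \tag{A2}$$

By (A1), $\Gamma(1)\le C\ell$, whereas $\Gamma(\infty)=kq^2\ge k/9$. Put $\Gamma_0=(\log k)^{2/3}$, and let $t$ be the first power of $2$ with $\Gamma(t)\ge\Gamma_0$. By (A2), $\Gamma(t)\le10\Gamma_0$ and $t/\ell\to\infty$.

*Warnings are rarely very weak.* Let $T\ge t$. By symmetry and (A1), $x^-$ lies in $[\frac34e^{-T},\frac14)$ with probability at least $\Gamma(T)/(3k)$.

For each pair of children of a clause, consider the event that both have $x^-$ in this interval and that the product of $x^-$ over the others is at least $\eta$. Each such event implies $y>e^{-3T}$. At most $C\ell^2$ of them occur together, since only $C\ell$ factors can then be below $1/4$. So $d\,\mathbb P(y>e^{-3T})\ge c\,\Gamma(T)^2/\ell^2$.

Put $\tau_\pm=-\frac13\log(1-\pi_\pm)$. Since $1-\pi_\pm\ge\max_ay_a$,
$$\mathbb P(\tau_\pm\ge T)\le\exp\big(-c\,\Gamma(T)^2/\ell^2\big)\qquad(T\ge t). \tag{A3}$$
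This bound is smaller than any power of $1/k$.

*Fractional moments.* By (3) and (4), $w\le x^-e^{3\tau_-}$ and $r\le e^{3\tau_+}$. The event $x^->x^+$ has probability at most $1/2$. Outside it, if $\tau_-<T$, then $w^{1/T}\le e^3e^{-|H|/T}$. By (A2) and (A3), $\mathbb Ew^{1/T}\le\frac12+C\Gamma(T)/k$. Therefore
$$d\,\mathbb E\,W_{aj}^{1/T}\le2\lambda_0e^{C\Gamma(T)}\qquad(T\ge t). \tag{A4}$$

*The spread of $V_\pm$.* Let $s=k^{2/3}t$. We claim that
$$d\,\mathbb E\min\big(1,(\log G)^2/s^2\big)\to0. \tag{A5}$$

For the negative part of $\log G$ we use $G\ge1-y$. If $1-y<e^{-2t}$, every child has $x^->e^tx^+$. Each does so with probability at most $\frac12(1-\Gamma_0/k)$, so this case contributes at most $\lambda_0e^{-\Gamma_0/2}\to0$. Otherwise $\log^2(1-y)\le8t^2y$, which contributes at most $8\lambda_0k^{-4/3}$.

For the positive part we use $G\le1+\sum_j\xi_j$, where $\xi_j=r_jW_{aj}\le e^{3\tau_j}W_{aj}$ and $\tau_j$ is the value of $\tau_+$ at $j$. Let $\xi$ be the sum over those $j$ with $\tau_j\le t$. Then
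$$\min\big(1,(\log^+G)^2/s^2\big)\le\frac{2\log^2(1+\xi)}{s^2}+2\sum_{j:\ \tau_j>t}\min(1,\xi_j).$$
From $\log(1+\xi)\le2t\,\xi^{1/(2t)}$ we get $\log^2(1+\xi)\le Ct^2\sum_jW_{aj}^{1/t}$. By (A4), the first term contributes $k^{-1/3+o(1)}$.

In the second term, $\min(1,\xi_j)\le e^3W_{aj}^{1/\tau_j}$. By (A4) and independence, it contributes at most
$$Ck\lambda_0\ \mathbb E\big[e^{C\Gamma(\tau_+)}\,\mathbb I(\tau_+>t)\big].$$
This includes the case $\tau_+=\infty$, because $\Gamma(\infty)\ge k/9$. By (A3) and the right continuity of $\Gamma$,
$$\mathbb P\big(\tau_+>t,\ \Gamma(\tau_+)>u\big)\le\exp\big(-c\max(u,\Gamma_0)^2/\ell^2\big).$$
So the contribution is smaller than any power of $1/k$. This proves (A5).

By (A5) and the concentration fact of Section II A, with probability $1-o(1)$ both $\log G_\pm$ lie within $s$ of a common constant. By (A3), with probability $1-o(1)$ we also have $\tau_\pm\le t$. Thus $\Gamma(3s)\ge k/2$. But (A2) gives $\Gamma(3s)\le150k^{2/3}\Gamma_0=o(k)$. This contradiction proves Lemma 1. ∎

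## Appendix B: Construction of frozen solutions

### 1. Topology

Regard $[0,1]$ as the disjoint union of $\{0\}$, $(0,1)$ and $\{1\}$, with the endpoints isolated. Let $P^*$ be $P$ multiplied by $\min(\psi,1-\psi)^m$ on $(0,1)$. We work on the space of messages with $x^\pm<1$ and $P^*$ finite, equipped with weak convergence of $P^*$.

**Lemma 3.** *For fixed degrees, $P_v$ is a continuous function of the input messages. Hence the induced map on laws is weakly continuous.*

*Proof.* Let $h$ be bounded and continuous. Both $Z$ and $Z\int h\,\mathrm dP_v^*$ are integrals against the product of the input measures $P_j^*$. The integrands are continuous, because the set of vanishing $\varphi_a$ is locally constant. They are bounded, because $A_+^m$ and $A_-^m$ are at most the product of $\psi_j^m$ over the soft inputs. Finally $Z\ge2^m\pi_+>0$. ∎

### 2. An invariant set

We prove Theorem 3(iii), where $\lambda_0\le k$. Choose $0<b<\theta<1$ with $2^{m-1}b-\log b<\gamma$, and put $\varepsilon=b/(2k\lambda_0)$. Choose integers $l_n\ge1$ with
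$$2^{-m}\,\mathbb P(|\partial_-v|>l_n)\le\tfrac12(\theta-b)\,\varepsilon\theta^n,$$
and set $\eta_0=1$, $\eta_{n+1}=\eta_n^{l_n}/2$.

Let $\mathcal K$ be the set of laws that are invariant under $\psi\mapsto1-\psi$ and satisfy

- (K1) $\mathbb E\,R((0,\eta_n))\le\varepsilon\theta^n$ for all $n\ge0$;
- (K2) $\mathbb E(r-1)_+\le\varepsilon/\sqrt k$;
- (K3) $\mathbb Ew^2\le0.3$;
- (K4) $\mathbb E\log\frac1{1-x^-}\le2k$.

The set $\mathcal K$ is convex, and it contains the law concentrated on $P=\frac12(\delta_0+\delta_1)$. It is tight by (K1), (K4) and symmetry, and closed by lower semicontinuity. Every law in $\mathcal K$ has $\bar x>0$. By Lemma 3 and the Schauder–Tychonoff theorem, it suffices to show that the recursion preserves $\mathcal K$.

*The inputs.* Draw the inputs from a law in $\mathcal K$. Convexity gives $\psi^m+(1-\psi)^m\ge2^{1-m}$, so $\mathbb Ex^0\le2^m\varepsilon$. By (14), $\lambda\ge\lambda_0-2^{m-1}b$. By the choice of $b$, there is a constant $\kappa<1$ such that
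$$\tfrac12e^{-\lambda}\le\kappa\,\varepsilon. \tag{B1}$$

Write $W=W_{aj}$, so that $y\le W$. We have $d\,\mathbb EW=(2+o(1))\lambda_0$, and $d\,\mathbb EW^2$ is exponentially small by (K3). By (4), $d\,\mathbb E(G-1)\le-\lambda+b+o(1)<0$. Hence $\mathbb EG\le1$ and $\mathbb EG_\pm\le1$. Again by (4),
$$|G-1|\le y+\sum_jW_{aj}+\sum_j(r_j-1)_+W_{aj}.$$
With (K2), this gives $d\,\mathbb E\min(1,\log^2G)\to0$. So $G_+/G_-\to1$ in probability.

Finally, $\mathbb E\pi_\pm=e^{-\lambda}$ and $\mathbb E\pi_\pm^2=e^{-2\lambda+d\,\mathbb Ey^2}$. So $e^\lambda\pi_\pm\to1$ in $L^2$.

*Conditions (K2), (K3), and (K1) for $n=0$.* From now on $x^\pm$, $r$ and $R$ without an index refer to the output. By (3) and (4), $Z/G_-\to2$ in probability. So $x^\pm\to1/2$, which gives (K3), and $e^\lambda r\to1/2$ in probability.

If $\pi_+\le1/2$, then $r\le2\pi_+\le1$. In all cases $Z\ge2^m\pi_+$, so $r\le2^{-m}G_-$. By independence,
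$$\mathbb E\big[r\,\mathbb I(\pi_+>\tfrac12)\big]\le2^{2-m}\,\mathbb E\pi_+^2=O(\varepsilon^2).$$
This gives (K2). By uniform integrability and (B1),
$$\mathbb Er=(\tfrac12+o(1))e^{-\lambda}+O(\varepsilon^2)\le\varepsilon .$$

*Condition (K1) for $n+1$.* Suppose that $|\partial_-v|\le l_n$ and $0<\psi<\eta_{n+1}$. Since $\psi\ge A_-/2$, some $a\in\partial_-v$ has $0<\varphi_a<\eta_n$. Let a superscript $(a)$ denote deletion of $a$. As in (4),
$$R((0,\eta_{n+1}))\le r\,\mathbb I(|\partial_-v|>l_n)+\sum_{a\in\partial_-v}\frac{\pi_+G_-^{(a)}}Z\sum_{j\in\partial a}W_{aj}R_j((0,\eta_n)).$$
Since $r\le2^{-m}G_-$ and $\mathbb EG\le1$, the first term has mean at most $\frac12(\theta-b)\varepsilon\theta^n$.

We have $Z\ge(1-y_a)Z^{(a)}$. So the fraction is at most $r^{(a)}/(1-1/k)$ when $W_{aj}\le1/k$. It is always at most $2^{-m}G_-^{(a)}$. By Mecke's formula, the second term has mean at most
$$(k-1)\,\varepsilon\theta^n\Big[\frac{\varepsilon\,d\,\mathbb EW}{1-1/k}+2^{-m}k\,d\,\mathbb EW^2\Big]=(b+o(1))\,\varepsilon\theta^n,$$
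uniformly in $n$. The total is at most $\varepsilon\theta^{n+1}$.

*Condition (K4).* From $Z(1-x^-)\ge2^m\pi_-$ and (3), we get $(1-x^-)^{-1}\le(1+2^{-m}G_+)/\pi_-$. For the inputs, (K3) and (K4) give
$$\mathbb E\log\frac1{1-y}=\sum_{i\ge1}\frac{(\mathbb E(x_j^-)^i)^{k-1}}i\le\mathbb Ey+2k\,(0.3)^{k-2}.$$
So the output satisfies $\mathbb E\log\frac1{1-x^-}\le2^{-m}+\lambda_0+1\le2k$. This proves Theorem 3(iii).

For part (iv), apply the same argument at $m=0$ to laws of $(x^+,x^-)$. Keep only the case $n=0$ of (K1), which reads $\mathbb Ex^0\le\varepsilon$. The condition $b<1$ was used only for the other cases, so we may take $b=2$. The requirement $b/2-\log b<\gamma$ then becomes $\gamma>1-\log2$. ∎
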